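# Exact Performance Trade-Offs for Online Knapsack with Critical-Value Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine every guarantee that an online fractional knapsack algorithm can give as a function of the critical value, the smallest unit value packed by the offline optimum. One explicit condition is necessary for randomized algorithms and sufficient for a deterministic one. It yields the exact consistency-robustness trade-off for any union of predicted intervals, and tight error-dependent ratios for unbounded values. For point predictions, a second algorithm is Pareto-optimal for every weight of the critical items simultaneously. A randomized rounding carries these results to integral knapsack.

## 1. Introduction

A learning-augmented algorithm receives a prediction that may be wrong (Lykouris & Vassilvitskii, 2018; Purohit et al., 2018). It is usually judged by two competitive ratios: its *consistency*, for correct predictions, and its *robustness*, for arbitrary ones. These two numbers say little about predictions that are almost correct, or about several predictions that disagree. A fuller description gives the ratio for each possible true value of the predicted quantity. Following Angelopoulos et al. (2024), we call such a description a *profile*.

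We study profiles for the online knapsack problem (OKP), in which items must be packed or discarded as they arrive. If unit values lie in $[L,U]$, the optimal ratio without predictions is $1+\Lambda$, where $\Lambda=\ln(U/L)$ (Zhou et al., 2008). A natural quantity to predict is the *critical value* $\hat v$, the lowest unit value in the offline solution. The total weight $\hat\omega$ of the items of that value is the *critical weight*.

**Table 1.** Comparison with Daneshvaramoli et al. (2025).

| Setting | Previously | This paper |
|---|---|---|
| Arbitrary profile | Not treated | Exact characterization (Theorems 3.2, 3.3) |
| Untrusted intervals | Upper bound for one interval | Exact trade-off for any number (Theorem 4.1) |
| Unbounded values, multiplicative error $\mathcal E$ | A bound on $\mathcal E$ must be known | Ratio $3\mathcal E$, with optimal constant (Theorem 4.3) |
| Untrusted point | Bounds do not match | Exact trade-off for all $\hat\omega$ at once (Theorems 4.4, 4.5) |
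| Integral items of weight at most $\epsilon$ | Deterministic, loss grows with $U/L$ | Randomized, factor $1-\epsilon$ (Theorem 5.1) |

**Prior results.** Two lines of work are closest to ours. Appendix A.1 discusses others.

The first is the study of critical-value predictions by Daneshvaramoli et al. (2025). They obtain ratio $c=1+\min\{1,\hat\omega\}$ from a trusted point prediction and $c=2+\ln(u/\ell)$ from a trusted interval $[\ell,u]$. Their algorithm MIX averages either method with the prediction-free algorithm. For $\lambda\in(0,1)$, it is $c/\lambda$-consistent and $(1+\Lambda)/(1-\lambda)$-robust. They also show that a deterministic $\gamma$-robust algorithm with a point prediction has consistency at least $\max\{2-L/U,\ 1/(1-\Lambda/\gamma)\}$. We know of no sharper published bounds in this model. They leave open the trade-off for intervals, bounds in terms of the prediction error, and integral items that are not small.

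The second concerns one-way trading, where each item can fill the knapsack and $\hat v$ is simply the largest value. Sun et al. (2021) give Pareto-optimal algorithms, and Angelopoulos et al. (2024) decide the feasibility of unimodal step profiles. Their arguments use the fact that the predicted quantity equals the offline profit. In OKP that profit can exceed $\hat v$ by any factor. Moreover, an item of negligible weight can move $\hat v$, and hence change the required profit, while offering almost nothing to buy.

This leads to our question: *which guarantees, as a function of the true critical value, can an online knapsack algorithm achieve?*

**Contributions.** We answer this question completely for fractional items.

▶ An algorithm can earn $f(\hat v)\cdot\mathrm{OPT}$ on every instance if and only if $\Phi(f)\le1$, for an explicit functional $\Phi$ (Theorems 3.2 and 3.3). The profile $f$ and the set of possible values are arbitrary, and randomization does not help.

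▶ We evaluate $\Phi$ in closed form when the prediction is a finite union of intervals. This gives the exact Pareto frontier for each such prediction (Theorem 4.1).

▶ For unbounded values, we determine up to a factor of two which error-dependent guarantees are possible, and exactly when the ratio grows at least linearly in the error (Theorem 4.3).

▶ For point predictions, we find the optimal consistency as a function of both the robustness and the critical weight. One algorithm attains it without knowing that weight (Theorems 4.4 and 4.5).

▶ We round any deterministic fractional algorithm online, keeping a fraction $\max\{1-\epsilon,1/4\}$ of its profit in expectation when weights are at most $\epsilon\le 1$ (Theorem 5.1).

## 2. Problem Formulation and Preliminaries

**Online knapsack problem.** The capacity is $1$. An instance is a nonempty finite sequence of items $(v_i,w_i)$, with weight $w_i>0$ and unit value $v_i$ in a known set $V\subseteq(0,\infty)$. We say *value* for unit value. When item $i$ arrives, the algorithm irrevocably accepts an amount $x_i$ and earns $v_ix_i$, subject to $\sum_i x_i\le1$. It does not know the number of items. In the fractional problem (OFKP), $x_i\in[0,w_i]$. In the integral problem (OIKP), $x_i\in\{0,w_i\}$. Sections 3 and 4 concern OFKP.

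**Adversary model.** Our fractional algorithms are deterministic, so their guarantees hold against adaptive adversaries. Randomized algorithms are evaluated by their expected profit on instances fixed in advance.

### 2.1 Preliminaries

For $y\ge0$, let $W(y)=\sum_{i:v_i>y}w_i$ and $m(y)=\min\{1,W(y)\}$. The greedy offline solution packs weight $m(y)$ at values above $y$, so

$$\mathrm{OPT}=\int_0^\infty m(y)\,dy. \tag{1}$$

**Definition 2.1** (Critical value and weight; Daneshvaramoli et al., 2025). The critical value is $\hat v=\min\{v_i: W(v_i)<1\}$. The critical weight is $\hat\omega=\sum_{i:v_i=\hat v}w_i$.

### 2.2 Predictions and Profiles

A prediction is a set $S\subseteq V$, and it is *correct* if $\hat v\in S$. A point prediction is a singleton $\{p\}$. An algorithm is $1/\rho$-*consistent* if $\mathrm{ALG}\ge\rho\,\mathrm{OPT}$ whenever the prediction is correct. It is $1/r$-*robust* if $\mathrm{ALG}\ge r\,\mathrm{OPT}$ always. The case $r=0$ corresponds to trusted predictions.

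**Definition 2.2** (Profile). A profile is a function $f:V\to[0,1]$. An algorithm *achieves* $f$ if $\mathbb E[\mathrm{ALG}]\ge f(\hat v)\,\mathrm{OPT}$ on every instance.

For $r\le\rho$, consistency and robustness together correspond to the profile that equals $\rho$ on $S$ and $r$ elsewhere.

## 3. Algorithms for Arbitrary Profiles

We first define the capacity that a profile requires. We then prove a lower bound and give a matching algorithm. Write $f[a,b]=\sup\{f(y):y\in V\cap[a,b]\}$.

**Definition 3.1** (Ladder cost). A *ladder* is a finite sequence $b_1<\dots<b_k$ in $V$, whose elements we call *rungs*. With $b_0=0$ and $b_{k+1}=\infty$, its cost is

$$\sum_{i=1}^k f[b_{i-1},b_i]\left(1-\frac{b_i}{b_{i+1}}\right). \tag{2}$$

Let $\Phi(f)$ be the supremum of this cost over all ladders.

### 3.1 Lower Bound for Profiles

**Theorem 3.2.** *If a deterministic or randomized algorithm achieves $f$, then $\Phi(f)\le1$.*

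*Proof sketch.* In round $i$ the adversary presents almost a full knapsack of value $b_i$, and a tiny item of some value $a_i\in[b_{i-1},b_i]$. The optimum is then about $b_i$, while the critical value is $a_i$. So the algorithm must have earned about $b_if(a_i)$. Meeting all these demands uses capacity (2). The full proof is in Appendix A.2.1. ∎

### 3.2 An Optimal OFKP Algorithm

**TRACK:** *an algorithm for every achievable profile.* We view the running offline solution as a continuum of slots, each labeled with the value it holds. A new item replaces the lowest labels. This is a continuous version of the valuation tracking of Ma et al. (2021), who use it to earn a fixed fraction of each increase in the optimum.

Our purchase rule rests on the following observation. Suppose a slot's label rises from $a$ to $v$. Then the critical value stays in $[a,v]$ for as long as the slot keeps that label. It therefore suffices to earn $v\,f[a,v]$ for this slot, whatever happens in the others.

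> **Algorithm 1: TRACK**
>
> **Input:** a profile $f$.
>
> **Initialization:** each slot $\theta\in[0,1)$ has label $q(\theta)=0$ and credit $P(\theta)=0$.
>
> **For** each item $(v,w)$:
> 1. Order the slots by increasing label, breaking ties by position. Let $A$ be the initial segment of measure $\min\{w,|\{q<v\}|\}$.
> 2. For $\theta\in A$, let $P'(\theta)=\max\{P(\theta),\ v\,f[q(\theta),v]\}$.
> 3. Accept $x=\frac1v\int_A(P'-P)\,d\theta$.
> 4. On $A$, set $P\leftarrow P'$ and $q\leftarrow v$.

The slots are stored as half-open intervals, within each of which all slots have the same history. An arrival splits at most one interval. Given access to $f[\cdot,\cdot]$, the algorithm therefore runs in polynomial time.

**Theorem 3.3.** *If $\Phi(f)\le1$, then TRACK is feasible and achieves $f$. Hence a profile is achievable if and only if $\Phi(f)\le1$.*

*Proof sketch.* The labels integrate to OPT and the credits to ALG. The observation above gives $P(\theta)\ge f(\hat v)q(\theta)$ in every slot. The labels at which a slot's credit rises form a ladder, and the capacity spent for that slot is at most the ladder's cost. The full proof is in Appendix A.2.2. ∎

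## 4. Optimal Trade-Offs with Untrusted Predictions

We apply the characterization to interval predictions and to prediction errors. We then treat the critical weight, which needs a different algorithm.

### 4.1 Untrusted Interval Predictions

Let $V=[L,U]$ and $S=\bigcup_{j=1}^J[\ell_j,u_j]$, where $L\le\ell_1\le u_1<\ell_2\le\dots\le u_J\le U$. For $0\le r\le\rho\le1$ with $\rho>0$, define

$$G(g)=\int_0^g\max\{r,\rho e^{-y/2}\}\,dy.$$

**Theorem 4.1.** *Let $f$ equal $\rho$ on $S$ and $r$ elsewhere. Then*

$$
\begin{aligned}
\Phi(f)={}&r\ln\frac{\ell_1}{L}+\rho\sum_{j=1}^J\ln\frac{u_j}{\ell_j}+\sum_{j=1}^{J-1}G\Big(\ln\frac{\ell_{j+1}}{u_j}\Big)\\
&+\max\Big\{\rho\Big(2-\frac{u_J}{U}\Big),\ r+G\Big(\ln\frac U{u_J}\Big)\Big\}.
\end{aligned}\tag{3}
$$

*If (3) is at most $1$, TRACK is $1/\rho$-consistent and $1/r$-robust for the prediction $S$. Otherwise no randomized algorithm is.*

*If $\ell_j<u_j$ for all $j$, the impossibility persists when consistency is required only on instances with $\hat\omega\le\omega$, for any fixed $\omega>0$.*

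*Proof sketch.* Adding a maximizer of $f$ to a ladder never lowers its cost. We may therefore add all endpoints of $S$ and optimize between consecutive endpoints separately. The full proof is in Appendix A.2.3. ∎

Setting $r=0$ gives the trusted case.

**Corollary 4.2.** *If $\hat v\in S$ is guaranteed, the optimal competitive ratio is*

$$2-\frac{u_J}U+\sum_{j=1}^J\ln\frac{u_j}{\ell_j}+2\sum_{j=1}^{J-1}\left(1-\sqrt{u_j/\ell_{j+1}}\right).$$

For $J=1$ and $U\to\infty$, this recovers the known ratio $2+\ln(u/\ell)$.

### 4.2 Error-Dependent Guarantees

When $V=(0,\infty)$, no algorithm has finite robustness. A point prediction $p$ still allows guarantees in terms of the unknown error $\mathcal E=\max\{\hat v/p,\ p/\hat v\}$.

**Theorem 4.3.** *Let $\varphi:[0,\infty)\to[0,1]$ be nonincreasing, let $K=\int_0^\infty\varphi$, and let $f(v)=\varphi(|\ln(v/p)|)$ on $V=(0,\infty)$. Then*

$$K+\max\{2\varphi(0),K\}\ \le\ \Phi(f)\ \le\ 2\varphi(0)+2K.$$

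*If $\varphi(y)\le\varphi(0)e^{-y}$ for all $y$, then $\Phi(f)=2\varphi(0)+K$.*

The proof is in Appendix A.2.4. Three choices of $\varphi$ illustrate the result.

- For $a\ge1$, the ratio $(2+1/a)\,\mathcal E^a$ is achievable, and the constant is optimal.
- For $\delta>0$, the ratio $(2+2\delta)(1+\delta^{-1}\ln\mathcal E)^2$ is achievable.
- No algorithm has ratio $O(1+\ln\mathcal E)$, although this is possible when the error is known in advance.

### 4.3 Untrusted Point Predictions and the Critical Weight

By Theorem 4.1, a small critical weight does not help for nondegenerate intervals. For a point prediction it does. Let $V=[L,U]$ with $L<U$, and fix $0\le r\le1/(1+\Lambda)$. For $\omega\in[0,1]$, define $\rho(\omega)$ as the unique solution of

$$\rho+F(\omega\rho)=1,\qquad\text{where } F(s)=\int_0^\Lambda\max\{r,se^{-y}\}\,dy. \tag{4}$$

Set $\rho_0=1-r\Lambda$ and $\omega_0=r/\rho_0$.

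**PP-r:** *a robust point-prediction algorithm.* Given the prediction $p$, the algorithm maintains four statistics of the items seen so far:

- $h$, the total weight of items of value above $p$;
- $\omega$, the total weight of items of value exactly $p$;
- $B$, the offline optimum over items of value at most $p$;
- $z=\max\{\omega,\ \omega_0B/p\}$.

Its first phase extends the prebuying rule of the algorithm PP-a of Daneshvaramoli et al. (2025). The new ingredient is $z$, which lets purchases made for robustness count toward the share reserved for critical items.

The statistics vary continuously as an item is fed in gradually. An item that crosses a phase boundary is split there and processed as consecutive items. We write $\Delta$ for the change caused by the current item.

> **Algorithm 2: PP-r**
>
> **Input:** $p$, $r$, $L$, $U$. For each item $(v,w)$, apply the rule of the current phase.
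>
> **Phase 1** (until $h+z=1$). With $N=\rho(z)(h+z)$, accept $x=\max\{1,p/v\}\,\Delta N$. At the end of the phase, record $z^*=z$ and $\rho^*=\rho(z^*)$.
>
> **Phase 2** (until $h=1$). Accept $x=\rho^*w\max\{0,1-p/v\}$.
>
> **Phase 3** (thereafter). With $y_0=\rho^*p/r$, accept $x=\frac rv\int_{y_0}^\infty\Delta m(y)\,dy$. If $r=0$, set $y_0=\infty$ and accept nothing.

**Theorem 4.4.** *For every $p\in[L,U]$, PP-r is feasible and $1/r$-robust. If $p=\hat v$, it earns at least $\rho(\min\{1,\hat\omega\})\cdot\mathrm{OPT}$.*

*Proof sketch.* Each phase maintains a profit invariant that implies the required guarantees. Phase 1 uses capacity at most $\rho^*+r\ln(p/L)$. The other two together use at most $F(z^*\rho^*)-r\ln(p/L)$. By (4), the total is at most $1$. The full proof is in Appendix A.2.5. ∎

Even an algorithm designed for one particular critical weight cannot do better.

**Theorem 4.5.** *Fix $\omega\in(0,1]$. Suppose that for every prediction $p$, a randomized algorithm is $1/r$-robust and earns at least $\rho\cdot\mathrm{OPT}$ on all instances with $\hat v=p$ and $\hat\omega=\omega$. Then $\rho\le\rho(\omega)$.*

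The proof is in Appendix A.2.6. For $r=0$, the optimal ratio is $1+\omega(1-L/U)$. For $\omega\le\omega_0$, it is $1/(1-r\Lambda)$. The two terms in the earlier lower bound are thus special cases of (4).

For $\omega=1$ and a fixed consistency $2/\lambda$ with $\lambda\in(0,1)$, equation (4) shows that for large $\Lambda$ the optimal robustness $\gamma$ satisfies $(1-\lambda)\gamma=\Lambda-1-\ln(\lambda\gamma/2)$. Hence

$$\gamma=\frac{\Lambda-\ln\Lambda+O_\lambda(1)}{1-\lambda}.$$

Theorem 4.2 of Daneshvaramoli et al. (2025) states an asymptotic lower bound of $(1+\Lambda)/(1-\lambda)-o(1)$. The expansion confirms its leading term, but shows that the $o(1)$ must be read as a relative error and not an additive one.

## 5. From OFKP to OIKP

Daneshvaramoli et al. (2025) give a deterministic conversion to integral decisions. It needs small weights and bounded values, and they show that deterministic algorithms need both. Against an oblivious adversary, randomization removes both requirements.

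**Theorem 5.1.** *Suppose all weights are at most a known $\epsilon\le1$, and let $\kappa=\max\{1-\epsilon,1/4\}$. For any deterministic OFKP algorithm with decisions $x_i$, there is a randomized OIKP algorithm that never exceeds the capacity and accepts item $i$ with probability $\kappa x_i/w_i$.*

*Proof sketch.* We simulate a continuum of knapsacks, give each item to the least loaded ones, and follow a random knapsack. The loads never differ by more than $\epsilon$. The full proof is in Appendix A.2.7. ∎

Every profit guarantee above therefore holds for OIKP after multiplication by $\kappa$. The lower bounds also carry over. Cut their items into pieces of weight at most $\epsilon$, so that the offline solutions used in the proofs consist of whole pieces. This changes neither $\hat v$ nor $\hat\omega$. Our characterizations are thus exact for randomized OIKP in the limit $\epsilon\to0$.

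## 6. Numerical Comparison

Table 2 evaluates the proved bounds. The published consistency bound for MIX ignores the profit of its robust component. For a fair comparison, we also list the better bound $1/(\lambda/c+r)$ obtained by counting that profit.

**Table 2.** Consistency at robustness $16$, with $U/L=1000$. Smaller is better.

| Prediction | MIX, as published | MIX, both components counted | Optimal |
|---|---|---|---|
| Point, $\hat\omega=0.1$ | 2.17 | 1.91 | **1.76** |
| Point, $\hat\omega=0.5$ | 2.97 | 2.50 | **2.10** |
| Point, $\hat\omega=1$ | 3.95 | 3.17 | **2.70** |
| Interval $[10L,20L]$ | 5.32 | 4.00 | **3.12** |

## 7. Conclusion

The inequality $\Phi(f)\le1$ describes all guarantees for OFKP that depend on the critical value. Equation (4) gives the further gain from a small critical weight.

Two questions remain. First, Theorem 4.5 takes the worst case over the prediction $p$, and we have not determined the frontier for a fixed $p$ together with a fixed $\omega<1$. Second, we do not know the optimal loss for integral items of a given maximum weight.

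## A. Appendix

### A.1 Related Work

**Online knapsack and online search.** Instances with increasing values are the standard source of lower bounds in this area (El-Yaniv et al., 2001; Zhou et al., 2008). Daneshvaramoli et al. (2025) end their instances with an item of weight just below one, which raises the optimum without moving the critical value. Theorem 3.2 uses this device at every rung.

Buying just enough to meet a target goes back to the threat-based policies of El-Yaniv et al. (2001) and to CR-Pursuit (Lin et al., 2019). TRACK applies this principle within each of the slots of Ma et al. (2021). Our rounding favors sample paths of low load, as in Alaei (2014), and its invariant is the one familiar from list scheduling (Graham, 1966).

**Learning-augmented algorithms.** Knapsack problems have also been studied with predicted frequencies (Im et al., 2021; Balseiro et al., 2023), predicted average sizes (Boyar et al., 2022), fairness constraints (Lechowicz et al., 2023), and predicted item values in random order (Beyhaghi et al., 2026). Benomar et al. (2025) study error-dependent guarantees for one-max search. Li et al. (2025) advocate Pareto-optimality for each individual prediction, which is the form of optimality in Theorem 4.1.

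### A.2 Proofs

#### A.2.1 Proof of Theorem 3.2

**Lemma A.1.** *Let $0<b_1<\dots<b_k$ and $b_{k+1}=\infty$. Suppose an instance consists of $k$ rounds, and all values in round $i$ are at most $b_i$. If an algorithm's expected profit after round $i$ is at least $T_i$ for every $i$, then*

$$\sum_{i=1}^kT_i\left(\frac1{b_i}-\frac1{b_{i+1}}\right)\le1.$$

*Proof.* Let $y_i$ be the expected weight accepted in round $i$, and let $Q_i=\sum_{j\le i}b_jy_j$. Then $Q_i\ge T_i$. Summation by parts gives $1\ge\sum_iy_i=\sum_iQ_i(1/b_i-1/b_{i+1})$. ∎

Fix a ladder, points $a_i\in V\cap[b_{i-1},b_i]$, and $\delta\in(0,1)$. Round $i$ consists of the items $(a_i,\delta)$ and $(b_i,1-\delta)$.

Consider the instance that ends after round $i$. Items from earlier rounds have value at most $b_{i-1}\le a_i$, so $W(a_i)\le1-\delta$. Also $W(y)\ge1$ for $y<a_i$. Hence $\hat v=a_i$, and clearly $\mathrm{OPT}\ge(1-\delta)b_i$.

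The algorithm is online, so it must meet its guarantee after every round. Lemma A.1 with $T_i=(1-\delta)f(a_i)b_i$ gives

$$(1-\delta)\sum_if(a_i)\left(1-\frac{b_i}{b_{i+1}}\right)\le1.$$

Let $\delta\to0$, and take suprema over the points $a_i$ and over ladders. ∎

#### A.2.2 Proof of Theorem 3.3

**Lemma A.2.** *After each arrival, the following hold for the instance seen so far.*

1. *For all $y\ge0$, $|\{q>y\}|=m(y)$.*
2. *If a slot has label $b>0$ and its preceding label was $a\ge0$, then $a\le\hat v\le b$.*

*Proof.* We prove part 1 by induction. Initially both sides are zero. When $(v,w)$ arrives, neither side changes for $y\ge v$. For $y<v$, the set $\{q\le y\}$ is an initial segment contained in $\{q<v\}$. Its intersection with $A$ therefore has measure $\min\{w,1-m(y)\}$, which is exactly the increase in $m(y)$.

For part 2, note that every label present occupies positive measure. By part 1, a number $y>0$ is a label exactly when $m$ jumps at $y$. This happens exactly when $y$ is an item value with $W(y)<1$. So $\hat v$ is the smallest positive label, and $\hat v\le b$.

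When the slot changed from $a$ to $b$, every slot with label below $a$ was also in $A$ and received the label $b$. All labels were then at least $a$. Labels never decrease, so $\hat v\ge a$. ∎

**Profit.** Step 3 gives $\mathrm{ALG}=\int_0^1P$. Part 1 of the lemma and (1) give $\mathrm{OPT}=\int_0^1q$. A slot as in part 2 has $P\ge b\,f[a,b]\ge f(\hat v)\,q$. The inequality $P\ge f(\hat v)\,q$ is trivial when $q=0$. Integrating gives $\mathrm{ALG}\ge f(\hat v)\,\mathrm{OPT}$.

**Item constraints.** Since $f\le1$, we have $0\le P'-P\le v$ on $A$. Thus $0\le x\le|A|\le w$.

**Capacity.** Charge $(P'(\theta)-P(\theta))/v$ to slot $\theta$ whenever it is updated. The total accepted weight is the integral of the slots' total charges.

Fix a slot. If its credit never increased, its charge is zero. Otherwise, let $b_1<\dots<b_k$ be the labels at which its credit strictly increased. Let $P_i$ be its credit just after receiving $b_i$, with $P_0=0$. The label preceding $b_i$ is at least $b_{i-1}$, so $P_i\le b_if[b_{i-1},b_i]$. The slot's total charge is

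$$\sum_{i=1}^k\frac{P_i-P_{i-1}}{b_i}=\sum_{i=1}^kP_i\left(\frac1{b_i}-\frac1{b_{i+1}}\right)\le\sum_{i=1}^kf[b_{i-1},b_i]\left(1-\frac{b_i}{b_{i+1}}\right)\le\Phi(f).$$

The total accepted weight is therefore at most $\Phi(f)\le1$. ∎

#### A.2.3 Proof of Theorem 4.1

We call the $i$th summand of (2) the *term* of rung $b_i$, and $f[b_{i-1},b_i]$ its *coefficient*.

**Lemma A.3.** *If $f$ attains its maximum at $y$, adding $y$ to a ladder does not decrease the cost.*

*Proof.* Let $M=f(y)$, and let $b<y<b'$ be the neighbors of $y$, allowing $b=0$ and $b'=\infty$. If $b'$ is a rung, its coefficient is $M$ both before and after the insertion, so its term is unchanged. If $b$ is a rung, its term falls by at most $M(b/y-b/b')\le M(1-y/b')$. The last expression is the new term of $y$. No other term changes. ∎

We may therefore assume that all $\ell_j$ and $u_j$ are rungs. Their coefficients equal $\rho$ whatever their neighbors are, so the following regions can be optimized independently. We use that $1-b/b'\le\ln(b'/b)$, and that the ratio of the two sides tends to $1$ as $b'/b\to1$.

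**Rungs in $[L,\ell_1)$.** All coefficients are $r$. The terms sum to at most $r\ln(\ell_1/L)$, and fine ladders approach this bound.

**Rungs in $[\ell_j,u_j)$.** In the same way, the supremum is $\rho\ln(u_j/\ell_j)$.

**Rungs in $[u_j,\ell_{j+1})$.** List the rungs from $u_j$ to $\ell_{j+1}$ as $c_0<\dots<c_t$. Put $d_i=\ln(c_i/c_{i-1})$ and $g=\ln(c_t/c_0)$. Among $c_0,\dots,c_{t-1}$, the first two have coefficient $\rho$ and the rest have coefficient $r$. Set $d=d_1+d_2$, with $d_2=0$ if $t=1$. By concavity, their terms sum to at most

$$\rho(1-e^{-d_1})+\rho(1-e^{-d_2})+r(g-d)\ \le\ \int_0^d\rho e^{-y/2}dy+\int_d^gr\,dy\ \le\ G(g).$$

To approach equality, take $d=\min\{g,2\ln(\rho/r)\}$, or $d=g$ if $r=0$. Use two steps of logarithmic length $d/2$, omitted if $d=0$, followed by fine steps.

**Rungs in $[u_J,U]$.** List them as $u_J=c_0<\dots<c_t$. The term of the last rung equals its coefficient. If $t\le1$, the terms sum to at most $\rho(2-u_J/U)$, with equality when $c_t=U$. If $t\ge2$, the last coefficient is $r$, so the preceding calculation bounds the sum by $r+G(\ln(U/u_J))$. The preceding construction, ending at $U$, gives at least this value in the limit.

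Adding the regions proves (3). Theorems 3.2 and 3.3 then give the trade-off.

**Small critical weight.** Suppose all intervals are nondegenerate. Shrink each slightly at both ends, obtaining a set $S'$ with two-level profile $f'$. Repeat the proof of Theorem 3.2 with $\delta\le\omega$, choosing the points $a_i$ as follows.

If $[b_{i-1},b_i]$ meets $S'$, choose $a_i\in S$ strictly between $b_{i-1}$ and $b_i$. After round $i$ the critical weight is $\delta$, so consistency applies. In all other rounds, choose $a_i=b_i$ and use robustness. This gives $\Phi(f')\le1$. Since (3) is continuous in the endpoints, $\Phi(f)\le1$. ∎

#### A.2.4 Proof of Theorem 4.3

**Lower bound.** Take a fine geometric ladder from $p/M$ to $p$. By Riemann sums, the terms below $p$ approach $\int_0^{\ln M}\varphi$. We can continue from $p$ in two ways. A fine ladder up to $Mp$ adds at least $\int_0^{\ln M}\varphi$ in the limit. Alternatively, the two rungs $p$ and $Mp$ add $\varphi(0)(2-1/M)$. Let $M\to\infty$.

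**Upper bound.** We may assume $K<\infty$. For $0<\tau<\varphi(0)$, let $y_\tau=|\{\varphi>\tau\}|$, and let $f_\tau$ be the indicator of $[pe^{-y_\tau},pe^{y_\tau}]$. This interval contains $\{f>\tau\}$, so

$$f[a,b]\le\int_0^{\varphi(0)}f_\tau[a,b]\,d\tau.$$

Fix a ladder. Apply (3) with $r=0$ and $\rho=1$, in a range $[L,U]$ containing both the ladder and this interval. It shows that the ladder's cost for $f_\tau$ is at most $2+2y_\tau$. Integrating over $\tau$ bounds its cost for $f$ by $2\varphi(0)+2K$.

**The exact case.** By Lemma A.3, assume that $p$ is a rung. Since $f$ is nondecreasing on $(0,p]$, the term of a rung $b_i<p$ is at most $\int_{b_i}^{b_{i+1}}f(y)\,dy/y$. These terms sum to at most $K$.

List the other rungs as $p=c_0<\dots<c_t$, and put $c_{-1}=p$ and $c_{t+1}=\infty$. The coefficient of $c_j$ is $f(c_{j-1})\le\varphi(0)p/c_{j-1}$. Since $c_j\ge c_{j-1}$, its term is at most $\varphi(0)(p/c_{j-1}-p/c_{j+1})$. These bounds telescope to at most $2\varphi(0)$. Hence $\Phi(f)\le2\varphi(0)+K$, which matches the lower bound. ∎

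#### A.2.5 Proof of Theorem 4.4

Write $s(\omega)=\omega\rho(\omega)$.

**Lemma A.4.** *Equation (4) has a unique solution, which lies in $[r,1]$. Moreover:*

1. *We have $\omega_0\le1$, and $\rho(\omega)=\rho_0$ for $\omega\le\omega_0$.*
2. *If $\omega\le\omega'$, then $0\le\rho(\omega)-\rho(\omega')\le s(\omega')-s(\omega)$.*

*Proof.* The function $F$ is nondecreasing and $1$-Lipschitz, and it equals $r\Lambda$ on $[0,r]$. So the left side of (4) is continuous and strictly increasing in $\rho$. It equals $r(1+\Lambda)\le1$ at $\rho=r$ and is at least $1$ at $\rho=1$. This gives existence and uniqueness.

Part 1 follows from $\rho_0\ge r$ and substitution into (4).

For part 2, the left side of (4) is nondecreasing in $\omega$, so $\rho(\omega')\le\rho(\omega)$. If equality holds, the claim is immediate. Otherwise $F(s(\omega'))-F(s(\omega))=\rho(\omega)-\rho(\omega')>0$. Then $s(\omega')>s(\omega)$, and the Lipschitz bound gives the claim. ∎

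Since $B\le p$, either $z=\omega$ or $\omega\le z\le\omega_0$. Hence, throughout Phase 1,

$$\rho(z)=\rho(\omega)\qquad\text{and}\qquad s(z)\ge s(\omega_0B/p)=rB/p. \tag{5}$$

**Item constraints.** In Phase 1, an item with $v>p$ leaves $z$ unchanged, so $x=\rho(z)w\in[0,w]$. An item with $v\le p$ leaves $h\le1$ unchanged. Lemma A.4 then gives

$$0\le\Delta s+h\,\Delta\rho=\Delta N\le\Delta z,$$

where the last step uses that $\rho$ is nonincreasing and at most $1$.

If $v=p$, this gives $x\le\Delta z\le w$. If $v<p$, then $z$ can increase only within $[0,\omega_0]$, and by at most $\omega_0\Delta B/p$. Thus

$$\Delta N\le r\,\Delta B/p\qquad\text{for } v<p, \tag{6}$$

and so $x\le r\,\Delta B/v\le w$.

In Phase 2, the constraint $0\le x\le w$ is immediate. In Phase 3, it holds because $0\le\Delta m\le w$ and $\Delta m(y)=0$ for $y\ge v$.

**Profit in Phase 1.** Let $H=\sum_{i:v_i>p}v_iw_i$ over the items seen so far. We claim that

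$$\mathrm{ALG}\ge\rho(z)H+p\,s(z). \tag{7}$$

Both sides start at zero. An item with $v>p$ raises both by $\rho(z)vw$. An item with $v\le p$ earns

$$p\,\Delta N=p\,\Delta s+ph\,\Delta\rho\ \ge\ p\,\Delta s+H\,\Delta\rho,$$

because $H\ge ph$ and $\Delta\rho\le0$. This proves (7).

By (5) and (7), $\mathrm{ALG}\ge r(H+B)\ge r\,\mathrm{OPT}$. If $\hat v=p$, the offline solution uses no value below $p$, so $\mathrm{OPT}\le H+p\omega\le H+pz$. In that case $\mathrm{ALG}\ge\rho(z)\,\mathrm{OPT}=\rho(\hat\omega)\,\mathrm{OPT}$.

**Profit in Phase 2.** When the phase starts, $z^*=1-h$, so (7) reads

$$\mathrm{ALG}\ge\rho^*\big(H+p(1-h)\big). \tag{8}$$

An item with $v>p$ raises both sides by $\rho^*w(v-p)$, and other items change neither side. So (8) persists. By (1),

$$\mathrm{OPT}\le p+\int_p^\infty W(y)\,dy=H+p(1-h).$$

Hence $\mathrm{ALG}\ge\rho^*\,\mathrm{OPT}\ge r\,\mathrm{OPT}$.

If $\hat v=p$, then $\omega$ was at most $\min\{1,\hat\omega\}$ at the end of Phase 1. By (5), $\rho^*\ge\rho(\min\{1,\hat\omega\})$, as required.

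**Profit in Phase 3.** Now $W(p)\ge1$, so the prediction is incorrect and only robustness is needed. We may assume $r>0$. Note that $y_0\ge p$. At the start of the phase $h=1$, and (8) gives

$$\mathrm{ALG}\ge\rho^*H=\rho^*p+\rho^*\int_p^\infty m\ \ge\ r\left(y_0+\int_{y_0}^\infty m\right).$$

Each later item raises ALG and the last expression by the same amount. By (1), that expression is always at least $r\,\mathrm{OPT}$.

**Capacity in Phase 1.** By (6), the accepted weight is at most

$$N+r\sum_{\text{items with }v<p}\Delta B\left(\frac1v-\frac1p\right).$$

Write $B=\int_0^pm^-(y)\,dy$, where $m^-$ is defined like $m$ from the items of value at most $p$. An item of value $v$ raises $m^-(y)$ only when $y<v$, and then $v\ge\max\{y,L\}$. Each $m^-(y)$ rises by at most $1$ in total. The sum is therefore at most

$$\int_0^p\left(\frac1{\max\{y,L\}}-\frac1p\right)dy=\ln\frac pL.$$

Since $N\le\rho(z)$, Phase 1 uses at most $\rho(z)+r\ln(p/L)$. If the input ends in this phase, that is at most $\rho_0+r\Lambda=1$.

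**Capacity in Phases 2 and 3.** Let $m_1$ be the function $m$ at the end of Phase 1. Let $m_2$ be $m$ at the end of Phase 2, or at the end of the input if that comes first.

During Phase 2, $m(y)=W(y)$ for $y\ge p$, and $h$ grows by at most $z^*$. Hence $m_2(y)-m_1(y)\le\min\{z^*,m_2(y)\}$ for $y\ge p$. Since $1-p/v=\int_p^vp\,y^{-2}dy$, Phase 2 uses capacity

$$\int_p^U\frac{\rho^*p}{y^2}\big(m_2(y)-m_1(y)\big)\,dy.$$

In Phase 3, $m(y)$ rises by at most $1-m_2(y)$, and only through items with $v>y$. This phase therefore uses at most

$$\int_p^U\mathbf 1[y\ge y_0]\,\frac ry\,\big(1-m_2(y)\big)\,dy.$$

For $y<y_0$, the two integrands sum to at most $z^*\rho^*p/y^2$. For $y\ge y_0$, we have $\rho^*p/y\le r$, so they sum to at most $r/y$. Substituting $y=pe^t$, the capacity used by all three phases is at most

$$\rho^*+r\ln\frac pL+\int_0^{\ln(U/p)}\max\{r,z^*\rho^*e^{-t}\}\,dt\ \le\ \rho^*+F(z^*\rho^*)=1.$$

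This completes the proof. ∎

#### A.2.6 Proof of Theorem 4.5

Fix $p\in[L,U)$, $p'\in(p,U)$ and $\delta\in(0,\omega)$. Give the algorithm the prediction $p$ and the following rounds.

1. If $p>L$, present the items $(c_i,1)$, one per round, where $c_i=L(p/L)^{i/k}$ for $i=0,\dots,k-1$. After $c_i$, robustness requires expected profit at least $rc_i$.
2. In one round, present $(p,\omega)$ and $(p',1-\omega)$, omitting the second item if $\omega=1$. Now $\hat v=p$, $\hat\omega=\omega$ and $\mathrm{OPT}\ge p$. The expected profit must be at least $\rho p$.
3. Present $(U,\omega-\delta)$. The weight above $p$ is $1-\delta$, so $\hat v$ and $\hat\omega$ are unchanged. The expected profit must be at least $\rho\big(p+(\omega-\delta)(U-p)\big)$.

Apply Lemma A.1 with the value bounds $c_0,\dots,c_{k-1},p',U$, or just $p',U$ if $p=L$. Let $p'\to p$ and $\delta\to0$, and then $k\to\infty$. This gives

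$$r\ln\frac pL+\rho\left(1-\frac pU\right)+\rho\,\frac{p+\omega(U-p)}U\le1.$$

With $g=\ln(U/p)\in(0,\Lambda]$, the inequality becomes

$$\rho+\int_0^g\omega\rho e^{-y}\,dy+\int_g^\Lambda r\,dy\le1.$$

Since $\omega\rho e^{-y}$ is nonincreasing in $y$, the supremum of the left side over $g$ is $\rho+F(\omega\rho)$. Hence $\rho+F(\omega\rho)\le1$, that is, $\rho\le\rho(\omega)$. ∎

#### A.2.7 Proof of Theorem 5.1

**The factor $1-\epsilon$.** Simulate a knapsack for each $\xi\in[0,1)$, with load $Z(\xi)$ initially zero. Put item $i$ into a least loaded set of knapsacks of measure $(1-\epsilon)x_i/w_i$, breaking ties by position. As in Algorithm 1, the state consists of finitely many half-open intervals. The real algorithm draws $\xi$ uniformly at the start and follows knapsack $\xi$. It thus accepts item $i$ with probability $(1-\epsilon)x_i/w_i$.

We claim that any two loads always differ by at most $\epsilon$. If both knapsacks or neither receive the current item, their difference is unchanged. If $\xi$ receives it and $\xi'$ does not, then $Z(\xi)-Z(\xi')$ was in $[-\epsilon,0]$ and rises by $w_i\le\epsilon$. The claim follows by induction.

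The mean load is $(1-\epsilon)\sum_ix_i\le1-\epsilon$. Some load is at most the mean, so every load is at most $1$.

**The factor $1/4$.** Toss a fair coin at the start. On heads, apply the procedure above with parameter $1/2$ to the items of weight at most $1/2$, and reject the others.

On tails, consider only the items of weight above $1/2$. Assign them consecutive disjoint subintervals of $[0,1)$ of lengths $x_i/(2w_i)$. These fit, because $x_i/(2w_i)\le x_i$. Accept the item, if any, whose interval contains a uniformly random point drawn at the start.

Both branches are feasible, and each item is accepted with overall probability $x_i/(4w_i)$. Using the better of the two procedures proves the theorem. ∎
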